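\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of the rational taxation theorem]{A short proof of the rational taxation theorem for an open access fishery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the fishery model of Rokhlin and Usov: the growth function is strictly concave and differentiable, the revenues of $n$ agents are merely continuous, and the unregulated catch exceeds the maximal growth rate. We give a short elementary proof of their main results. The cooperative value function is strictly concave, and it is continuously differentiable at every positive stock other than the ``golden rule'' level. If this level is positive and the concave hull of the total revenue is differentiable at the corresponding catch, then a frequently updated tax, equal to the marginal value function, makes myopic agents $\varepsilon$-optimal and stabilizes any positive initial stock near this level. The proof rests on one inequality between the supergradients of the value function at two points. It uses neither the theory of viscosity solutions nor the maximum principle.
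\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
A fisherman who maximizes his current profit ignores the future value of the fish left in the sea. A classical remedy (see, e.g., \cite{Cla80}) is to charge him this value. The tax per unit of catch at the stock $x$ is then $v'(x)$, where $v$ is the largest discounted revenue that all the agents can earn by cooperating. To justify this scheme one must show that $v'$ exists and that the taxed agents really behave in a nearly optimal way.

Rokhlin and Usov \cite{RokUso17} did both, for revenues which need not be concave or differentiable. Their Theorem 4 says that $v$ is unchanged by concavifying the revenues or relaxing the controls, and that it is strictly concave and continuously differentiable on $(0,1)$, except possibly at the golden rule level $\widehat x$. Their Theorem 5, which is built on it, says that when $v'(\widehat x)$ exists too, the tax can be updated at such moments that the agents are $\varepsilon$-optimal and the stock settles near $\widehat x$. (We use the numbering of the arXiv version.) Our goal is a simpler proof of these two theorems under the same assumptions.

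The proof in \cite{RokUso17}, the only one known to us, uses uniqueness and boundary results for viscosity solutions \cite{Son86,CraNew85}, an existence theorem for optimal controls \cite{DmiKuz05}, an infinite horizon maximum principle \cite{AseKry08} and a measurable selection theorem. It also involves the second derivative of $v$ and an explicit periodic approximation of a relaxed control. Related works treat other settings. As noted in \cite{RokUso17}, the model is not covered by the differentiability results of \cite{RinZapSan12}. In \cite{RokMir16} the Hamiltonian does not depend on the state, in \cite{Hos24} the utility is smooth, and in \cite{IliRok22} the decisions are made year by year.

We need only the dynamic programming principle, the inequalities of Gronwall and Jensen, and elementary convexity. In Section \ref{sec:2} we study the value function $w$ of the concavified problem. The main step is to subtract the Hamilton-Jacobi-Bellman (HJB) equations written at two points. The resulting inequality (Lemma \ref{lem:3}) gives at once the strict concavity of $w$, its differentiability away from $\widehat x$, and the direction in which the taxed agents move the stock. It is a finite difference form of the differentiated HJB equation, which is used in \cite[Theorem 2]{RokUso17} after the regularity has been obtained by other means.

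In Section \ref{sec:3} we check the optimality of the relaxed strategy proposed in \cite{RokUso17}. In Section \ref{sec:4} we prove the taxation theorem for the tax $w'$, and only then conclude that $v=w$. In this order of argument the taxed agents themselves supply the required approximation of the relaxed control.

The proof gives slightly more than is stated in \cite{RokUso17}. The sufficient condition given there for the existence of $v'(\widehat x)$ turns out to be necessary. Under this condition every sufficiently fine schedule of tax updates will do, for example a periodic one.

\section{Cooperative harvesting problem: the concavified revenue}
\label{sec:2}
The biomass $X$ obeys the equation
\begin{equation} \label{eq:state}
\dot X_t=b(X_t)-q_t,\quad X_0=x\in[0,1],\qquad q_t=\sum_{i=1}^n\alpha^i_t,
\end{equation}
where the harvesting rates $\alpha^i:\mathbb R_+\to[0,\overline\alpha^i]$ are Borel functions and $\overline\alpha^i>0$. The growth function $b$ is differentiable and strictly concave on a neighbourhood of $[0,1]$, and $b(0)=b(1)=0$. Only its values on $[0,1]$ matter, so we redefine it as zero elsewhere and denote its Lipschitz constant by $L$. Then (\ref{eq:state}) has a unique global solution $X^{x,q}$, and $X^{x,q}\le 1$. A strategy $\alpha$, or a Borel control $q$ with values in $[0,\overline q]$, $\overline q=\sum_i\overline\alpha^i$, is \emph{admissible} if $X^{x,q}\ge0$. In this case we write $\alpha\in\mathscr A_n(x)$, $q\in\mathscr A(x)$.

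The revenues $f_i:[0,\overline\alpha^i]\to\mathbb R_+$ are continuous, and $f_i(0)=0$. For a discount rate $\beta>0$ the cooperative value function is
\begin{equation} \label{eq:v}
v(x)=\sup_{\alpha\in\mathscr A_n(x)}J_n(x,\alpha),\qquad
J_n(x,\alpha)=\int_0^\infty e^{-\beta t}\sum_{i=1}^n f_i(\alpha^i_t)\,dt.
\end{equation}
As in \cite{RokUso17}, the following condition is in force throughout.

\begin{assumption} \label{as:1}
The unregulated catch is not sustainable:
$$\overline b:=\max_{[0,1]}b<q_*:=\sum_{i=1}^n\min(\arg\max f_i).$$
\end{assumption}
In particular, $|\dot X|\le\overline q$ for any control.

Consider the compact plane set
$$S=\Big\{\Big(\sum_i u^i,\sum_i f_i(u^i)\Big):u^i\in[0,\overline\alpha^i]\Big\}$$
and its convex hull $\operatorname{co}S$. The total revenue $F$ and its concave hull $\widetilde F$ are given on $[0,\overline q]$ by
$$F(q)=\max\{r:(q,r)\in S\},\qquad \widetilde F(q)=\max\{r:(q,r)\in\operatorname{co}S\}.$$
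Both are upper semicontinuous, so the concave function $\widetilde F$ is continuous. A point of the graph of $\widetilde F$ is either an extreme point of $\operatorname{co}S$ or lies inside a segment of this graph with extreme endpoints. Since extreme points belong to $S$, we have the following property.
\begin{itemize}
\item[(E)] If $F(p)<\widetilde F(p)$, then there are $p_1<p<p_2$ in $[0,\overline q]$ such that $\widetilde F$ is affine on $[p_1,p_2]$ and equals $F$ at $p_1$ and $p_2$.
\end{itemize}
Hence $\widetilde F(0)=F(0)=0$. Moreover, $q_*$ is the least maximum point of $F$, and by (E) also of $\widetilde F$. Thus $\widetilde F$ is increasing on $[0,q_*]$.

A linear function has the same maximum on $S$ and on $\operatorname{co}S$, so
$$\widehat F(z):=\max_{q\in[0,\overline q]}(\widetilde F(q)-zq)=\sum_{i=1}^n\max_{u\in[0,\overline\alpha^i]}(f_i(u)-zu).$$
Let $Q(z)$ be the set of $q$ at which the first maximum is attained. Call $(u^1,\dots,u^n)$ a \emph{response} to the tax $z$ if each $u^i$ maximizes $f_i(u)-zu$. The corresponding point of $S$ maximizes $r-zq$ over $\operatorname{co}S$. Therefore any response satisfies
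\begin{equation} \label{eq:resp}
q:=\sum_i u^i\in Q(z),\qquad \sum_i f_i(u^i)=F(q)=\widetilde F(q).
\end{equation}

The rest of this section concerns the function
\begin{equation} \label{eq:w}
w(x)=\sup_{q\in\mathscr A(x)}\widetilde J(x,q),\qquad
\widetilde J(x,q)=\int_0^\infty e^{-\beta t}\widetilde F(q_t)\,dt,
\end{equation}
which is denoted by $\widetilde v$ in \cite{RokUso17}.

\begin{lemma} \label{lem:1}
The function $w$ is concave and non-decreasing on $[0,1]$. Furthermore, $w(0)=0$ and $\beta w<\widehat F(0)$.
\end{lemma}
\begin{proof}
We begin with the usual comparison argument, as in \cite[Lemmas 1, 2]{RokUso17}. If $Y$ is Lipschitz, $\dot Y\le b(Y)-q$ a.e.\ and $Y_0\le x$, then $Z=(Y-X^{x,q})^+$ satisfies $\dot Z\le LZ$ a.e.\ and $Z_0=0$. So $Y\le X^{x,q}$. In particular, $X^{0,q}\le X^{0,0}=0$, so that any $q\in\mathscr A(0)$ vanishes a.e., and $w(0)=0$.

Let $q^k\in\mathscr A(x_k)$, $\gamma\in[0,1]$ and $x\ge\gamma x_1+(1-\gamma)x_2$. Since $b$ is concave, the comparison applies to
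$$q=\gamma q^1+(1-\gamma)q^2,\qquad Y=\gamma X^{x_1,q^1}+(1-\gamma)X^{x_2,q^2}\ge0$$
and shows that $q\in\mathscr A(x)$. Since $\widetilde F$ is concave, we get $w(x)\ge\gamma w(x_1)+(1-\gamma)w(x_2)$. This proves both concavity and monotonicity.

Finally, choose $T>0$ with $p:=\overline b+1/T<q_*$. By (\ref{eq:state}) the mean of an admissible control over $[0,T]$ is at most $p$. Since $\widehat F(0)=\max\widetilde F$, the Jensen inequality gives
$$\frac{\widehat F(0)}{\beta}-\widetilde J(x,q)\ge e^{-\beta T}\int_0^T(\widehat F(0)-\widetilde F(q_t))\,dt\ge Te^{-\beta T}(\widehat F(0)-\widetilde F(p)).$$
The right-hand side is positive and does not depend on $q$.
\end{proof}

Using the one-sided derivatives of $w$, put
$$D(x)=[w'_+(x),w'_-(x)],\quad x\in(0,1);\qquad D(1)=\{w'_-(1)\}.$$
By $w'(1)$ we mean $w'_-(1)$. Each $z\in D(x)$ is a supergradient:
\begin{equation} \label{eq:super}
w(y)-w(x)\le z(y-x),\quad y\in[0,1].
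\end{equation}
We use two standard consequences of concavity \cite[Theorems 24.1, 25.3]{Roc70}: $w$ is differentiable outside a countable set, and the elements of $D(y)$ tend to $w'_+(x)$ as $y\downarrow x>0$ and to $w'_-(x)$ as $y\uparrow x$. The last fact, as well as the continuity of $w$, holds also at $x=1$, because $w(\min\{x,1\})$ is concave on $\mathbb R_+$.

\begin{lemma} \label{lem:2}
If $x\in(0,1]$ and $z\in D(x)$, then $z>0$ and
\begin{equation} \label{eq:HJB}
\beta w(x)=H(x,z):=b(x)z+\widehat F(z).
\end{equation}
\end{lemma}
\begin{proof}
This is the standard derivation of the HJB equation (cf.\ \cite[Chapter III]{BarCap97}). Let $x\in(0,1)$ and $0<t<x/\overline q$, so that no control exhausts the stock by the time $t$. Splitting controls at $t$, we get
$$w(x)=\sup_q\Big\{\int_0^t e^{-\beta s}\widetilde F(q_s)\,ds+e^{-\beta t}w(X^{x,q}_t)\Big\}.$$
Uniformly in $q$ we have $X^{x,q}_t-x=\int_0^t(b(x)-q_s)\,ds+O(t^2)$. So, by (\ref{eq:super}), the expression in braces does not exceed
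\begin{equation} \label{eq:exp}
e^{-\beta t}w(x)+\int_0^t\big(\widetilde F(q_s)+z(b(x)-q_s)\big)\,ds+O(t^2).
\end{equation}
The integrand is at most $H(x,z)$. Letting $t\downarrow0$, we obtain $\beta w(x)\le H(x,z)$.

If $w$ is differentiable at $x$, then the expression in braces equals (\ref{eq:exp}) up to $o(t)$, and a constant control $q\in Q(z)$ gives $\beta w(x)\ge H(x,z)$. Passing to the limit along points of differentiability, we get this inequality for any $x\in(0,1)$ and $z=w'_\pm(x)$. It extends to all $z\in D(x)$, since $H$ is convex in $z$. This proves (\ref{eq:HJB}) on $(0,1)$, and the limit $x\uparrow1$ gives it at $1$.

By Lemma \ref{lem:1} we have $z\ge0$ and $\beta w(x)<H(x,0)$. Hence $z>0$.
\end{proof}

Put $g(x)=b(x)-\beta x$, and let $\widehat x$ be the unique maximum point of $g$ on $[0,1]$. If $b'_+(0)>\beta$, then $\widehat x\in(0,1)$ is determined by the golden rule $b'(\widehat x)=\beta$. Otherwise $\widehat x=0$. The next inequality is the key to the proof.

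\begin{lemma} \label{lem:3}
Let $x,y\in(0,1]$, $z\in D(x)$, $\zeta\in D(y)$ and $q\in Q(z)$. Then
\begin{equation} \label{eq:key}
(b(y)-q)(z-\zeta)\ge z\,(g(y)-g(x)).
\end{equation}
\end{lemma}
\begin{proof}
We have $\widehat F(\zeta)\ge\widetilde F(q)-\zeta q=\widehat F(z)+q(z-\zeta)$. By (\ref{eq:super}) and (\ref{eq:HJB}),
$$\beta z(y-x)\ge\beta w(y)-\beta w(x)\ge b(y)\zeta-b(x)z+q(z-\zeta).$$
Rearranging the terms gives (\ref{eq:key}).
\end{proof}

\begin{theorem} \label{th:1}
{\rm(i)} The function $w$ is strictly concave and strictly increasing on $[0,1]$.

{\rm(ii)} It is continuously differentiable on $(0,1]\setminus\{\widehat x\}$, and on this set
\begin{equation} \label{eq:sign}
(\widehat x-x)(b(x)-q)>0,\quad q\in Q(w'(x)).
\end{equation}

{\rm(iii)} It is continuous at $\widehat x$, and $\beta w(\widehat x)=\widetilde F(b(\widehat x))$. If $\widehat x>0$, then $w'_\pm(\widehat x)=\widetilde F'_\pm(b(\widehat x))$, so that $w$ is continuously differentiable on $(0,1]$ if and only if $\widetilde F$ is differentiable at $b(\widehat x)$.
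\end{theorem}
\begin{proof}
(i) Suppose that $w$ is affine on an open interval. Since $g$ is strictly concave, this interval contains points $x,y$ with $g(y)>g(x)$. Then the left-hand side of (\ref{eq:key}) is zero and the right-hand side is positive. So $w$ is strictly concave and, being non-decreasing, strictly increasing.

(ii) Fix $x\ne\widehat x$ and put $\sigma=\operatorname{sign}(\widehat x-x)$. Let $z$ be the derivative of $w$ at $x$ from the side of $\widehat x$: $z=w'_+(x)$ if $\sigma=1$, and $z=w'_-(x)$ if $\sigma=-1$. Take any $q\in Q(z)$. For small $s>0$ let $y=x+\sigma s$ and $\zeta\in D(y)$. Then $z-\zeta=\sigma|z-\zeta|$, and by (\ref{eq:key}) and the concavity of $g$,
$$\frac{\sigma(b(y)-q)}{s}\,|z-\zeta|\ge z\,\frac{g(y)-g(x)}{s}\ge z\,\frac{g(\widehat x)-g(x)}{|\widehat x-x|}>0.$$
But $\zeta\to z$ as $s\downarrow0$. Hence $\sigma(b(y)-q)>Ls$ for small $s$, and therefore
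$$\sigma(b(x)-q)>0.$$
Now use (\ref{eq:key}) with $y=x$. It gives $\sigma(z-\zeta)\ge0$ for all $\zeta\in D(x)$, while the opposite inequality holds by the choice of $z$. Thus $D(x)=\{z\}$, that is, $w'(x)$ exists, and (\ref{eq:sign}) is proved. The continuity of $w'$ follows from concavity.

(iii) We integrate by parts, as in the theory of most rapid approach paths \cite{SpeSta75}. For $q\in\mathscr A(x)$ this gives
$$\beta\int_0^\infty e^{-\beta t}q_t\,dt=\beta x+\beta\int_0^\infty e^{-\beta t}g(X^{x,q}_t)\,dt\le b(\widehat x)+\beta(x-\widehat x).$$
For $x\in[0,1]$ close to $\widehat x$ the right-hand side lies in $[0,q_*]$, where $\widetilde F$ is increasing. For such $x$ we obtain
\begin{equation} \label{eq:sandwich}
\widetilde F(b(x))\le\beta w(x)\le\widetilde F\big(b(\widehat x)+\beta(x-\widehat x)\big).
\end{equation}
Here the upper bound is the Jensen inequality for the probability measure $\beta e^{-\beta t}dt$. The lower bound, in the spirit of \cite{BenSch79}, comes from the constant control $b(x)$. The two bounds are continuous and agree at $\widehat x$. If $\widehat x>0$, then $b'(\widehat x)=\beta$, and both have the one-sided derivatives $\beta\widetilde F'_\pm(b(\widehat x))$ at $\widehat x$. All the assertions follow.
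\end{proof}

We record two consequences. First, let $K\subset(0,1]\setminus\{\widehat x\}$ be compact. The set $\{(x,q):x\in K,\ q\in Q(w'(x))\}$ is compact, since it is defined by the equality $\widetilde F(q)-w'(x)q=\widehat F(w'(x))$ between continuous functions. By (\ref{eq:sign}) there is $c_K>0$ such that
\begin{equation} \label{eq:gap}
|b(x)-q|\ge c_K,\quad x\in K,\quad q\in Q(w'(x)).
\end{equation}
Second, suppose that on $[0,T]$ a trajectory $X=X^{x,q}$ stays in a subinterval of $(0,1]$ where $w$ is continuously differentiable. Differentiating $e^{-\beta t}w(X_t)$ and using (\ref{eq:HJB}), we get
\begin{equation} \label{eq:ver}
w(x)=\int_0^T e^{-\beta t}\big(\widehat F(w'(X_t))+w'(X_t)q_t\big)\,dt+e^{-\beta T}w(X_T).
\end{equation}

\section{Cooperative harvesting problem: optimal strategies}
\label{sec:3}
A \emph{relaxed control} is a measurable family $(\mu_t)_{t\ge0}$ of probability measures on $[0,\overline q]$. It acts on the biomass through its mean $q_t=\int p\,\mu_t(dp)$, and is admissible if $q\in\mathscr A(x)$. Let $v_r(x)$ be the supremum of
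$$J^r(x,\mu)=\int_0^\infty e^{-\beta t}\int F(p)\,\mu_t(dp)\,dt$$
over admissible relaxed controls. Taking the Dirac measures $\mu_t=\delta_{q_t}$ on the one hand, and using $F\le\widetilde F$ and the Jensen inequality on the other, we see that
\begin{equation} \label{eq:chain}
0\le v\le v_r\le w.
\end{equation}
In particular, all three functions vanish at $0$.

For $x\in(0,1]$ we construct an optimal control by the quadrature used in \cite[Theorem 3]{RokUso17}. If $x=\widehat x$, put $\tau^x=0$. Otherwise let $\Delta$ be the interval between $x$ and $\widehat x$ which contains $x$ but not $\widehat x$. For each $y\in\Delta$ choose a response $(a^1(y),\dots,a^n(y))$ to the tax $w'(y)$, and put $a=\sum_i a^i$. Adding the inequalities which express the optimality of $a^i(y_1)$ and $a^i(y_2)$, we get
$$(w'(y_1)-w'(y_2))(a^i(y_2)-a^i(y_1))\ge0.$$
Since $w'$ is strictly decreasing, the functions $a^i$ are monotone, and hence Borel. By (\ref{eq:resp}), (\ref{eq:sign}) and (\ref{eq:gap}), the function
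$$\Psi(y)=\int_x^y\frac{du}{b(u)-a(u)}$$
maps $\Delta$ monotonically onto an interval $[0,\tau^x)$, $\tau^x\le\infty$, and is bi-Lipschitz on compact subintervals. In particular, it preserves null sets. So its inverse $Y$ satisfies
$$\dot Y_t=b(Y_t)-a(Y_t)\ \text{ a.e.},\qquad Y_0=x,\qquad \lim_{t\uparrow\tau^x}Y_t=\widehat x.$$

By (E) there is a probability measure $\nu$, concentrated at one or two points, with mean $b(\widehat x)$ and $\int F\,d\nu=\widetilde F(b(\widehat x))$. Put
\begin{equation} \label{eq:mu}
\mu_t=\delta_{a(Y_t)},\quad t<\tau^x;\qquad \mu_t=\nu,\quad t\ge\tau^x.
\end{equation}
The set $Q(z)$ is a single point for all but countably many $z$. So, up to countably many $t$, this is the strategy (3.6) of \cite{RokUso17}.

\begin{theorem} \label{th:2}
We have $v_r=w$, and for $x\in(0,1]$ the relaxed control (\ref{eq:mu}) is optimal. If $F(b(\widehat x))=\widetilde F(b(\widehat x))$, then also $v=w$, and the supremum in (\ref{eq:v}) is attained.
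\end{theorem}
\begin{proof}
The trajectory of $\mu$ equals $Y$ before $\tau^x$ and $\widehat x$ afterwards, so $\mu$ is admissible. Apply (\ref{eq:ver}) to $Y$. By (\ref{eq:resp}) the expression in brackets equals $F(a(Y_t))$. Letting $T\uparrow\tau^x$ and using Theorem \ref{th:1}(iii), we obtain
$$w(x)=\int_0^{\tau^x}e^{-\beta t}F(a(Y_t))\,dt+e^{-\beta\tau^x}\frac{\widetilde F(b(\widehat x))}{\beta}=J^r(x,\mu),$$
where $e^{-\infty}=0$. For $x=\widehat x$ this equality is contained in Theorem \ref{th:1}(iii).

If $F(b(\widehat x))=\widetilde F(b(\widehat x))$, then an ordinary strategy has the same trajectory and revenue. It equals $(a^i(Y_t))$ before $\tau^x$, and afterwards a constant vector $u$ with $\sum_iu^i=b(\widehat x)$ and $\sum_if_i(u^i)=F(b(\widehat x))$. It remains to use (\ref{eq:chain}).
\end{proof}

\section{Taxation of myopic agents}
\label{sec:4}
Suppose that the regulator revises the tax at the moments
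\begin{equation} \label{eq:times}
0=\tau_0<\tau_1<\dots,\qquad \tau_j\to\infty,
\end{equation}
and that each agent maximizes his current profit net of the tax:
\begin{equation} \label{eq:myopic}
\alpha^i_t=\alpha^i_{\tau_j}\in\arg\max_{u\in[0,\overline\alpha^i]}\big(f_i(u)-w'(X_{\tau_j})u\big),\quad t\in[\tau_j,\tau_{j+1}).
\end{equation}
Together with (\ref{eq:state}), this defines a step-by-step control in the sense of \cite{KraSub88}. We estimate its revenue by integrating the HJB equation along the trajectory, as in \cite{IshKoi00,RokUso17}.

\begin{theorem} \label{th:3}
Assume that $\widehat x>0$ and that $\widetilde F$ is differentiable at $b(\widehat x)$. For any $x\in(0,1]$, $\varepsilon>0$, $\delta>0$ there exist $\eta>0$ and $\overline t=\overline t(x,\delta)$ with the following property. If a sequence (\ref{eq:times}) satisfies $\tau_{j+1}-\tau_j\le\eta$ for all $j$, then every strategy (\ref{eq:myopic}) is admissible, and
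$$J_n(x,\alpha)\ge w(x)-\varepsilon;\qquad |X_t-\widehat x|<\delta,\quad t\ge\overline t.$$
\end{theorem}
\begin{proof}
We may assume that $\delta<\min\{\widehat x,1-\widehat x\}$. Put $U=(\widehat x-\delta,\widehat x+\delta)$, and let $I\subset(0,1]$ be the smallest closed interval containing $x$ and $U$. Let $c$ be the constant in (\ref{eq:gap}) for $K=I\setminus U$. By Theorem \ref{th:1}, $w'$ is uniformly continuous on $I$. Choose $\eta$ so small that $\overline q\eta<\delta$, $L\overline q\eta\le c/2$ and
\begin{equation} \label{eq:eta}
2\overline q\,|w'(y_1)-w'(y_2)|\le\beta\varepsilon\quad\text{for } y_1,y_2\in I,\ |y_1-y_2|\le\overline q\eta.
\end{equation}

Consider a step $[\tau_j,\tau_{j+1}]$ with $X_{\tau_j}\in I$. During this step $X$ solves a scalar autonomous equation, so it is monotone. It travels at most $\overline q\eta<\delta$. If $X_{\tau_j}\ne\widehat x$, it starts in the direction of $\widehat x$, by (\ref{eq:resp}) and (\ref{eq:sign}). This leaves two possibilities.
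\begin{itemize}
\item[(a)] If $X_{\tau_j}\in U$, then $X$ stays in $U$ during the step.
\item[(b)] If $X_{\tau_j}\in K$, then $X$ approaches $\widehat x$, without reaching it, at a speed of at least $c-L\overline q\eta\ge c/2$.
\end{itemize}
By induction $X$ never leaves $I$, so $\alpha$ is well defined and admissible. The steps of type (b) come first, and their total duration is at most $2/c$. Thus $X_t\in U$ for $t\ge\overline t:=2/c$.

For $t\in[\tau_j,\tau_{j+1})$ put $z=w'(X_{\tau_j})$. The function $\zeta\mapsto\widehat F(\zeta)+\zeta q_t$ is Lipschitz with constant $2\overline q$. By (\ref{eq:eta}) and (\ref{eq:resp}),
$$\widehat F(w'(X_t))+w'(X_t)q_t\le\widehat F(z)+zq_t+\beta\varepsilon=\sum_{i=1}^n f_i(\alpha^i_t)+\beta\varepsilon.$$
Substituting this into (\ref{eq:ver}) and letting $T\to\infty$, we get $w(x)\le J_n(x,\alpha)+\varepsilon$.
\end{proof}

It remains to identify the tax $w'$ with the marginal value function of the original problem.

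\begin{theorem} \label{th:4}
Under Assumption \ref{as:1} we have $v=v_r=w$ on $[0,1]$. Consequently, Theorems \ref{th:1} and \ref{th:3} hold with $v$ in place of $w$, the tax in (\ref{eq:myopic}) being $v'(X_{\tau_j})$.
\end{theorem}
\begin{proof}
If $F(b(\widehat x))=\widetilde F(b(\widehat x))$, this is Theorem \ref{th:2}. Otherwise (E) shows that $b(\widehat x)>0$, so that $\widehat x>0$, and that $\widetilde F$ is affine near $b(\widehat x)$. Then Theorem \ref{th:3} applies and gives $v\ge w$ on $(0,1]$. Now use (\ref{eq:chain}) and $w(0)=0$.
\end{proof}

Theorems \ref{th:1}--\ref{th:4} contain Theorems 4 and 5 of \cite{RokUso17}. In the latter the conditions $\widehat x>0$ and $x>0$ are implicit, and the hypothesis is printed in the arXiv version as the existence of $\widetilde F'(\widehat x)$. We read this as $\widetilde F'(b(\widehat x))$, which is what the proof there requires. By Theorem \ref{th:1}(iii), it is exactly the condition for the tax to be defined at $\widehat x$, and then $v'(\widehat x)=\widetilde F'(b(\widehat x))$.

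\end{document}
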